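# Pacing Budgets with Posted Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a budgeted learner who posts resource prices before seeing each request, as a paced bidder does in a truthful auction. The benchmark is the best of $F$ experts whose cumulative spending stays within $D$ of a schedule. With one budget, the minimax regret over $T$ adversarial rounds is $\Theta(D\sqrt{\log F})$. This horizon-free rate was obtained by Braverman et al. (2026) for a learner who sees each request first. With any fixed number $m\ge2$ of budgets, the minimax regret is $\Theta((D+T^{1/4})\sqrt{\log F})$. Both results improve the known $O((D+\sqrt T)\sqrt{\log F})$ bound. Against an oblivious adversary, both hold with indivisible requests and hard budgets.

## 1 Introduction

A learner with a budget must decide both which actions are good and when to spend. Braverman, Liu, Mao, Schneider and Xue [6] determined the cost of each difficulty against $F$ experts that are *$D$-pacing*, meaning that their cumulative spending stays within $D$ of a baseline. If the learner acts before seeing the round's rewards and costs, the optimal regret is $\Theta((D+\sqrt T)\sqrt{\log F})$. If she sees them first and can allocate fractionally, it is $\Theta(D\sqrt{\log F})$.

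Many budgets are managed through an interface between these two models. The learner announces a price for each resource, and the environment executes the action with the largest reward net of priced cost. A bidder with value $v$ who bids $v/(1+s)$ in a second-price auction posts the price $s$ on her budget. An airline using bid-price control posts a price on each flight leg.

Such a learner never sees a request before acting, yet her outcome is always a best response at the prices she chose. We ask: **what is the optimal regret against pacing experts for a learner who only posts prices?**

### 1.1 A Toy Example: Three Requests

With one resource, a random price can accept a request with any probability that is nondecreasing in its reward-to-cost ratio. We will show that monotonicity costs nothing in the regret rate.

With two resources, prices impose further constraints. Suppose the learner values each resource at $1/4$ per unit and may face one of three requests.

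| Request | Cost | Reward | Net value |
|---|---|---|---|
| 1 | $(1,1)$ | $0.50$ | $0$ |
| 2 | $(1,0.9)$ | $0.49$ | $0.015$ |
| 3 | $(0.5,1)$ | $0.31$ | $-0.065$ |

She is nearly indifferent about the first two. To track an expert's spending, she may wish to accept the first and reject the second. Her prices must then satisfy $s_1+s_2\le0.5$ and $s_1+0.9s_2\ge0.49$. These imply $0.5s_1+s_2\le0.3$, so she also accepts the third. This conflict between tracking spending and avoiding bad requests produces the $T^{1/4}$ term.

### 1.2 Our Results

**Theorem 1 (Theorems 5 and 7–10, simplified).** *Suppose the learner and the experts post prices and the reward-to-cost ratio is at most $1$. For fixed $m$ and $T\ge C(D\log F+\log^2F)$, with $C$ an absolute constant, the minimax regret is*
$$\Theta\big(D\sqrt{\log F}\big)\quad\text{if }m=1,\qquad \Theta\big((D+T^{1/4})\sqrt{\log F}\big)\quad\text{if }m\ge2 .$$
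*This holds for fractional play against an adaptive adversary. It also holds for expected regret in sampled play against an oblivious adversary, with every budget satisfied on every realization.*

For example, consider second-price auctions with budget $\rho T$ and a uniform baseline. A bidder who learns the highest competing bid only after each auction can guarantee expected regret $O(D\sqrt{\log F}/\rho)$, however many auctions there are. In first-price auctions, $\Omega(\sqrt T)$ is unavoidable (Section 6).

All our results assume full information after each round. We do not claim optimal dependence on $m$.

### 1.3 Related Work

**Pacing and posted prices.** Adaptive pacing and dual mirror descent [3, 4] post prices. They obtain $O(\sqrt T)$ regret on stochastic inputs and competitive ratios on adversarial inputs. Teng and Wang [11] study randomized posted prices for independent arrivals, and constant regret is known for allocation in stochastic models (see, e.g., [7]). Talluri and van Ryzin [10] showed that bid-price control can be suboptimal in networks. Theorem 1 quantifies this limitation for adversarial inputs and pacing experts.

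**Techniques.** Our potentials are those of [6], and the martingale shadow price in our lower bounds comes from [5]. Choosing an action that keeps an exponential potential nonpositive follows Vovk [13]. Decomposing a truthful mechanism into take-it-or-leave-it offers goes back to Myerson [8]. Using a first-order gain to cancel a variance term appears in van der Hoeven [12]. Our sampling schemes are inspired by Alaei's threshold rule on past consumption [1] and by the self-balancing walk [2].

### 1.4 Comparisons with Prior Work

The closest work is [6]. Treating prices as actions, its algorithm without lookahead gives regret $O((D+\sqrt T)\sqrt{\log F})$ in our model for fixed $m$. Its horizon-free algorithm solves a minimax problem that depends on the current request. Theorem 10 shows that prices cannot reproduce that guarantee when $m\ge2$. For indivisible actions, [6] adds a sampling term of order $\sqrt T$ even with lookahead. The adversarial guarantees of [5, 9], for related benchmarks, also contain a $\sqrt T$ term. We know of no earlier $o(\sqrt T)$ bound for posted prices against pacing experts.

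## 2 Models and Preliminaries

### 2.1 Problem Setup

There are $m$ resources with budget vector $B$, and $F\ge2$ experts. Round $t\in[T]$ proceeds as follows.

1. Each expert $f$ recommends a distribution $q_t^f$ over price vectors in $\mathbb R_+^m$.
2. The learner chooses a distribution $\nu_t$ over price vectors, or abstains.
3. A finite menu is revealed, together with its tie-breaking rule. Each action $a$ has reward $r_t(a)\in[0,1]$ and cost $c_t(a)\in[0,1]^m$, and one action is null. A price vector $s$ selects a maximizer of $r_t(a)-\langle s,c_t(a)\rangle$.

Write $r_t(s),c_t(s)$ for the outcome selected by $s$, and $r_t(\nu),c_t(\nu)$ for their expectations under $s\sim\nu$. By definition,
$$r_t(s)-\langle s,c_t(s)\rangle\ \ge\ r_t(s')-\langle s,c_t(s')\rangle\qquad\text{for all }s,s'.\tag{1}$$

In *fractional play* the learner receives $r_t(\nu_t)$ and pays $c_t(\nu_t)$, and the adversary may be adaptive. In *sampled play* she receives the outcome of one draw from $\nu_t$, and the menus and advice are fixed in advance. In both cases her total payment must never exceed $B$.

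### 2.2 Pacing Experts and Regret

Fix a baseline $b_t\in[0,1]^m$ with $\sum_tb_t=B$, and let $D\ge1$. Put $r_t^f=r_t(q_t^f)$ and $c_t^f=c_t(q_t^f)$. Every expert is $D$-pacing:
$$\|S_t^f\|_\infty\le D\ \text{ for all }t,\qquad S_t^f:=\sum_{u\le t}(c_u^f-b_u).$$
The regret $\operatorname{Reg}_T$ is $\max_f\sum_tr_t^f$ minus the learner's expected total reward.

**Assumption.** As in the simplified main theorem of [6], $r_t(a)\le\alpha c_t^i(a)$ for all $t,a,i$. When $m=1$, we may assume instead that $b_t\ge1/\alpha$ for all $t$.

In proofs we divide rewards and prices by $\alpha$. Then $r_t\le c_t^i$ (respectively $r_t\le b_t$), and rewards still lie in $[0,1]$.

Our algorithms run a controller that ignores the budget and records a reward $\hat r_t$ and a cost $\hat c_t$ each round. Except in Section 5.2, these are $r_t(\nu_t)$ and $c_t(\nu_t)$. Define
$$C_t=\sum_{u\le t}\hat c_u,\qquad R_t^f(\mu)=\sum_{u\le t}\big(r_u^f-\hat r_u-\langle\mu,c_u^f-\hat c_u\rangle\big),\qquad P=\{\mu\in\mathbb R_+^m:\|\mu\|_1\le1\}.$$
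The *hard stop* makes the learner abstain forever once her spending on some resource $i$ exceeds $B_i-1$. The following tail bound is from [6].

**Lemma 2.** *Let $h\ge0$. If $\tau=T$, or if $C_\tau^i\ge B_i-h$ for some $i$, then*
$$\sum_{t\le T}r_t^f-\sum_{t\le\tau}\hat r_t\le\max_{\mu\in P}R_\tau^f(\mu)+D+h .$$

*Proof.* If $\tau=T$, take $\mu=0$. Otherwise, pacing bounds both $\sum_{t>\tau}c_t^{f,i}$ and $\sum_{t>\tau}b_t^i$ by
$$B_i+D-\sum_{t\le\tau}c_t^{f,i}\le D+h+\sum_{t\le\tau}(\hat c_t^i-c_t^{f,i}).$$
By the Assumption, one of those two sums bounds $\sum_{t>\tau}r_t^f$. Take $\mu=e_i$. ∎

## 3 A Warm-up Example

Let $m=1$, and suppose the next request has cost $1$ and an unknown reward $p$. Define
$$\operatorname{smax}(v)=\frac1\eta\log\Big(\frac1F\sum_fe^{\eta v_f}\Big),\qquad \eta=\frac{\sqrt{8\log F}}{D+\frac12},\qquad K=\eta\big(D+\tfrac12\big)^2.$$
The function $\operatorname{smax}$ is convex and nondecreasing. Adding a constant to every coordinate adds that constant to its value. We maintain the invariant
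$$\operatorname{smax}(R_t(\mu))\le\tfrac K2\big(\mu-\tfrac12\big)^2\qquad\text{for all }\mu\in[0,1],\tag{2}$$
which holds at $t=0$.

For each $p$, several acceptance probabilities may preserve (2). The key fact is that the *smallest* one is nondecreasing in $p$, so a random price can implement it.

Let $q(p)=(\Pr_{s\sim q_t^f}[s\le p])_f$ and
$$h_p(\mu)=\operatorname{smax}\big(R_{t-1}(\mu)+(p-\mu)q(p)\big)-\tfrac K2\big(\mu-\tfrac12\big)^2.$$

> **Algorithm 1.** In round $t$, set $x(p)=0$ for $p\le0$, set $x(p)=1$ for $p\ge1$, and set
> $$x(p)=\max\Big\{0,\ \sup_{0\le\mu<p}\frac{h_p(\mu)}{p-\mu}\Big\}\qquad\text{for }0<p<1.$$
> Play the distribution $\nu_t$ on $[0,1]$ with distribution function $p\mapsto x(p+)$.

**Lemma 3.** *If (2) holds at time $t-1$, then $x$ is nondecreasing with values in $[0,1]$. Moreover, for $I=[0,p)$ or $I=[0,p]$ and every $\mu\in[0,1]$,*
$$\operatorname{smax}\Big(\big(R_{t-1}^f(\mu)+(p-\mu)(q_t^f(I)-\nu_t(I))\big)_f\Big)\le\tfrac K2\big(\mu-\tfrac12\big)^2.\tag{3}$$

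*Proof.* Since $q(p)\in[0,1]^F$, the invariant gives
$$h_p(\mu)\le(p-\mu)_+\qquad\text{for }\mu\in[0,1].\tag{4}$$
In particular $x\le1$.

For monotonicity, fix $\mu\in[0,1]$ and a vector $q$. The function $\varphi(y)=\operatorname{smax}(R_{t-1}(\mu)+yq)-\frac K2(\mu-\frac12)^2$ is convex and has $\varphi(0)\le0$. Hence
$$\frac{\varphi(y)}y=\frac{\varphi(y)-\varphi(0)}y+\frac{\varphi(0)}y$$
is nondecreasing in $y>0$. It is also nondecreasing in $q$. Raising $p$ raises $y=p-\mu$ and $q(p)$, and enlarges the range of the supremum. So $x$ is nondecreasing.

Next we claim that
$$h_p(\mu)\le x(p)(p-\mu)\qquad\text{for all }p\in\mathbb R,\ \mu\in[0,1].\tag{5}$$
This follows from (4) if $p\notin(0,1)$ or $\mu=p$, and from the definition of $x$ if $\mu<p<1$. It remains to treat $0<p<\mu$.

The coordinates of $R_{t-1}(\mu)+(p-\mu)q(p)$ are affine in $\mu$. By pacing, their slopes lie in an interval of length $2D+1$. The second derivative of their $\operatorname{smax}$ is $\eta$ times a variance of these slopes, so it is at most $K$. Thus $h_p$ is concave. Since $h_p(p)\le0$,
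$$\frac{h_p(\mu')}{p-\mu'}\le\frac{-h_p(\mu)}{\mu-p}\qquad\text{for }0\le\mu'<p<\mu.$$
The right side is nonnegative by (4), so it is at least $x(p)$. This proves (5).

Taking left and right limits in $p$ in (5) gives (3) for $[0,p)$ and $[0,p]$, respectively. ∎

## 4 Optimal Algorithms for Posting Prices

### 4.1 General Menus with One Resource

Algorithm 1 needs no change for general menus, because every menu is a mixture of unit requests.

**Lemma 4.** *Let $m=1$. For every menu there are weights $\gamma_k>0$ with $\sum_k\gamma_k\le1$, and intervals $I_k$ of the form $[0,p_k)$ or $[0,p_k]$, such that*
$$c_t(s)=c^{(0)}+\sum_k\gamma_k\mathbf 1\{s\in I_k\},\qquad r_t(s)=r^{(0)}+\sum_k\gamma_kp_k\mathbf 1\{s\in I_k\}.$$

*Proof.* Applying (1) in both directions shows that $c_t(s)$ is nonincreasing, and that equal costs imply equal rewards. List the selected outcomes $(r^{(k)},c^{(k)})$, $k=0,1,\dots$, in increasing order of cost. For $k\ge1$, let $\gamma_k=c^{(k)}-c^{(k-1)}$ and $I_k=\{s:c_t(s)\ge c^{(k)}\}$.

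The right endpoint $p_k$ of $I_k$ lies in the closure of the prices selecting outcome $k$, and also in the closure of those selecting outcome $k-1$. So (1) gives $r^{(k)}-r^{(k-1)}=p_k\gamma_k$. ∎

**Theorem 5.** *For $m=1$ and fractional play, Algorithm 1 with the hard stop is budget feasible and satisfies*
$$\operatorname{Reg}_T\le\alpha\Big(\big(D+\tfrac12\big)\sqrt{\tfrac12\log F}+D+1\Big).$$

*Proof.* By Lemma 4, $R_t(\mu)$ is a convex combination of the vectors in (3) for the intervals $I_k$, with weights $\gamma_k$, and of $R_{t-1}(\mu)$. Convexity of $\operatorname{smax}$ preserves (2). Hence, for all $t$, $f$ and $\mu\in[0,1]$,
$$R_t^f(\mu)\le\frac{\log F}\eta+\frac K8=\big(D+\tfrac12\big)\sqrt{\tfrac12\log F}.$$
Apply Lemma 2 with $h=1$. ∎

### 4.2 Key Progress Lemma for Several Resources

Let $L=\log(m+1)$. For $\mu\in P$, let $\psi(\mu)\in[0,L]$ be the KL divergence of $(1-\|\mu\|_1,\mu)$ from the uniform distribution. This function is $1$-strongly convex in $\ell_1$. With $U_F$ uniform on the experts, the potential of [6] is
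$$\Phi_t(w,\mu)=\sum_fw_fR_t^f(\mu)-\frac1\eta\mathrm{KL}(w\|U_F)-K\psi(\mu),\qquad M_t=\max_{w\in\Delta_F,\ \mu\in P}\Phi_t(w,\mu).$$
Note that $M_0=0$. For this algorithm we set
$$\Lambda=4D^2+\sqrt{T/L},\qquad\eta=\sqrt{\frac{\log F}{2\Lambda L}},\qquad K=\eta\Lambda,\qquad\theta=\min\{\eta,1\}.$$

> **Algorithm 2.** In round $t$, let $(w_t,\mu_t)$ maximize $\Phi_{t-1}$, and play
> $$\nu_t=(1-\theta)\sum_fw_{t,f}\,q_t^f+\theta\,\delta_{\mu_t}.$$

The algorithm follows the experts, except that with probability $\theta$ it posts its own dual variable. This gains enough to cancel the variance term of exponential weights, while the disturbance to spending costs only $\theta^2/K$.

Define the *gap* of an outcome $(r,c)$ by
$$g(r,c)=\big(r_t(\mu_t)-\langle\mu_t,c_t(\mu_t)\rangle\big)-\big(r-\langle\mu_t,c\rangle\big).$$
Write $g(s)$ and $g(\nu)$ for the gaps of the corresponding outcomes, and $g^f=g(q_t^f)$. By (1), $g(s)\ge0$. Also $g(s)\le1$: the first bracket is at most $1-\|\mu_t\|_1$ by the Assumption, and the second is at least $-\|\mu_t\|_1$.

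**Lemma 6.** *Whatever outcome $(\hat r_t,\hat c_t)$ the controller records,*
$$M_t-M_{t-1}\le g(\hat r_t,\hat c_t)-g(\nu_t)+\frac{\big(\theta+\|\hat c_t-c_t(\nu_t)\|_\infty\big)^2}K.$$

*Proof.* Fix $(w,\mu)$, and put $v=\mu-\mu_t$ and $\chi=\theta+\|\hat c_t-c_t(\nu_t)\|_\infty$. Expanding the definition,
$$\begin{aligned}\Phi_t(w,\mu)-M_{t-1}={}&\big[\Phi_{t-1}(w,\mu_t)-M_{t-1}\big]+\big[\Phi_{t-1}(w_t,\mu)-M_{t-1}\big]-\sum_f(w_f-w_{t,f})\langle v,S_t^f\rangle\\&+\Big\langle v,\hat c_t-\sum_fw_{t,f}c_t^f\Big\rangle+g(\hat r_t,\hat c_t)-\sum_fw_fg^f.\end{aligned}$$
By optimality of $(w_t,\mu_t)$, the first bracket equals $-\mathrm{KL}(w\|w_t)/\eta$ and the second is at most $-\frac K2\|v\|_1^2$. By Pinsker's inequality and $K\ge4\eta D^2$, the third term is at most
$$D\|v\|_1\|w-w_t\|_1\le\frac1{2\eta}\mathrm{KL}(w\|w_t)+\frac K4\|v\|_1^2.$$
The fourth term is at most $\chi\|v\|_1$. The terms involving $v$ therefore total at most $\chi\|v\|_1-\frac K4\|v\|_1^2\le\chi^2/K$.

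By the variational formula for KL divergence, the terms involving $w$ total at most
$$-\sum_fw_fg^f-\frac{\mathrm{KL}(w\|w_t)}{2\eta}\le\frac1{2\eta}\log\sum_fw_{t,f}e^{-2\eta g^f}.$$
This is nonpositive. It is also at most $-(1-\eta)\sum_fw_{t,f}g^f$, because $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $g^f\in[0,1]$. So it is at most $-(1-\theta)\sum_fw_{t,f}g^f=-g(\nu_t)$. ∎

### 4.3 Completing the Analysis

**Theorem 7.** *In fractional play, Algorithm 2 with the hard stop is budget feasible and satisfies*
$$\operatorname{Reg}_T\le\alpha\Big(\big(6D\sqrt L+3(TL)^{1/4}\big)\sqrt{\log F}+D+1\Big).$$

*Proof.* Evaluating $\Phi_t$ at $w=e_f$ gives
$$\max_{\mu\in P}R_t^f(\mu)\le M_t+\frac{\log F}\eta+KL.\tag{6}$$
By Lemma 6 and $\Lambda^2\ge T/L$, we have $M_t\le T\eta^2/K\le\eta\Lambda L$. So the right side of (6) is at most $\sqrt{8\Lambda L\log F}$. Apply Lemma 2 with $h=1$. ∎

## 5 Extensions

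Drawing independently from each $\nu_t$ can make total spending fluctuate by order $\sqrt T$. Instead, we simulate many copies of the learner and keep their spending close together. The real learner follows one copy, chosen uniformly at the start. Since the adversary is oblivious, this choice is independent of the simulation.

### 5.1 Extension 1: Sampled Play with One Resource

**Theorem 8.** *For $m=1$, there is a sampled-play algorithm that never exceeds the budget and satisfies*
$$\operatorname{Reg}_T\le\alpha\Big(\big(D+\tfrac12\big)\sqrt{\tfrac12\log F}+D+3\Big).$$

*Proof.* Run Algorithm 1 as the controller and simulate $T$ copies. In round $t$, the copy with the $k$-th smallest cumulative spending posts $\inf\{p:\nu_t([0,p])\ge k/T\}$.

By Lemma 4, $c_t(s)$ and $r_t(s)$ are nonincreasing, and both take values in $[0,1]$. So the copies' average cost is at most $c_t(\nu_t)$, and their average reward is at least $r_t(\nu_t)-1/T$.

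Of any two copies, the one ranked lower spends at least as much in this round, and at most $1$ more. By induction, their cumulative spending differs by at most $1$. Thus every copy has spent at most $C_t+1$ after round $t$.

Stop at the first $\tau$ with $C_\tau>B-2$. Every copy is then budget feasible. Apply Lemma 2 with $h=2$ and the bound on $R_\tau^f$ from Theorem 5, and add the total rounding loss of at most $1$. ∎

### 5.2 Extension 2: Sampled Play with Several Resources

Spending vectors cannot be sorted, so we control their covariance. Each copy occasionally posts a price tilted against its own overspending. In directions where the covariance is large, these prices are spread out, and the surplus they earn pays for the sampling noise.

**Theorem 9.** *For every $m\ge2$, there is a sampled-play algorithm that never exceeds a budget and satisfies*
$$\operatorname{Reg}_T=\alpha\cdot O\Big(\big(D\sqrt L+(TL)^{1/4}\big)\sqrt{\log F}+m^{3/2}T^{1/4}\Big).$$

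**Negative prices.** Tilted prices may have negative coordinates. To play $s\in\mathbb R^m$, post its positive part $s^+$, and record a cost of $1$ in each coordinate where $s_i<0$. Recorded costs dominate true costs.

Inequality (1) then holds on all of $\mathbb R^m$. Its left side is the optimal net reward at $s^+$ plus $\|s^-\|_1$, and its right side is at most this. In particular, $g(s)\ge0$ for all $s\in\mathbb R^m$.

**Notation.** Use $N=4\lceil\sqrt T\rceil$ copies, and write $\operatorname{avg}_j$ for the average over them. Put
$$\varepsilon=\frac1{2m\sqrt N},\qquad\kappa_t=2-\frac tT.$$
At any time, let $z_j$ be $\varepsilon$ times the difference between copy $j$'s recorded cumulative cost and the average. Let $V=\operatorname{avg}_jz_jz_j^\top$.

Define two matrices with the same eigenvectors as $V$. The matrix $A$ replaces each eigenvalue $\ell$ by $\min\{1,(\ell-1)_+\}$, and $\widetilde V$ replaces it by $\max\{1,\ell\}$.

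> **Algorithm 3.** In round $t$:
>
> 1. Compute $\mu_t$ and $\nu_t$ as in Algorithm 2.
> 2. Set $y_j=\kappa_tAz_j$, $\ u_j=\widetilde V^{-1/2}z_j$, $\ \pi_j=\|u_j\|_2/\sqrt{mN}$, and $\bar\pi=\operatorname{avg}_j\pi_j$.
> 3. Set $\nu'=(1-2\bar\pi)\nu_t+\bar\pi\delta_{\mu_t}+\operatorname{avg}_j\pi_j\delta_{\mu_t+y_j}$.
> 4. Independently, copy $j$ plays $s_j=\mu_t+y_j$ with probability $\pi_j$, and otherwise draws $s_j\sim\nu'$.
> 5. The controller records $\hat r_t=\operatorname{avg}_jr_t(s_j)$ and $\hat c_t=\operatorname{avg}_jc_t(s_j)$.
>
> The learner follows her chosen copy, subject to the hard stop.

Since $\operatorname{avg}_j\|u_j\|_2^2=\operatorname{tr}(\widetilde V^{-1}V)\le m$, we have
$$\operatorname{avg}_j\pi_j^2\le1/N.\tag{7}$$
Hence $\pi_j\le1$ and $\bar\pi\le1/2$, so the algorithm is well defined.

*Proof of Theorem 9.* Below, $\|\cdot\|$ on matrices is the Frobenius norm. Define
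$$H(V)=\max_{0\preceq A'\preceq I}\Big(\langle A',V-I\rangle-\tfrac12\|A'\|^2\Big).$$
The maximizer is $A$. Taking $A'=0$ and $A'=I$, and using strong concavity in $A'$, gives
$$H(V)\ge0,\qquad\operatorname{tr}V\le H(V)+\tfrac{3m}2,\qquad H(V+\Delta)\le H(V)+\langle A,\Delta\rangle+\tfrac12\|\Delta\|^2.\tag{8}$$
Let $V_t$ be the value of $V$ after round $t$. We track
$$\Xi_t=M_t+\frac{3\kappa_t}{2\varepsilon}H(V_t),\qquad\Xi_0=0.$$

Condition on the first $t-1$ rounds, and write $V=V_{t-1}$. Put $n(s)=c_t(s)-c_t(\nu')$, $\ \xi_j=n(s_j)$, and $\bar\xi=\operatorname{avg}_j\xi_j$. The update is $z_j\mapsto z_j+\varepsilon(\xi_j-\bar\xi)$, so
$$\Delta:=V_t-V=\varepsilon(W+W^\top)+\varepsilon^2\big(\operatorname{avg}_j\xi_j\xi_j^\top-\bar\xi\bar\xi^\top\big),\qquad W=\operatorname{avg}_jz_j\xi_j^\top.$$
Lemma 6, (8) and $\kappa_t\le2$ give $\mathbb E[\Xi_t-\Xi_{t-1}]\le\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}$, where
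$$\begin{aligned}\mathrm{(I)}&=\mathbb E\operatorname{avg}_j\big[g(s_j)+3\langle y_j,\xi_j\rangle\big]-g(\nu_t),\\
\mathrm{(II)}&=\tfrac32\kappa_t\varepsilon\,\mathbb E\operatorname{avg}_j\xi_j^\top A\xi_j,\\
\mathrm{(III)}&=\frac1K\mathbb E\big(\theta+\|\hat c_t-c_t(\nu_t)\|_\infty\big)^2+\frac3{2\varepsilon}\Big(\mathbb E\|\Delta\|^2-\frac{H(V)}T\Big).\end{aligned}$$

**Surplus from tilted prices.** Define
$$Z_j(s)=g(\nu')-g(s)-\langle y_j,n(s)\rangle,\qquad G_j=Z_j(\mu_t+y_j).$$
Thus $Z_j(s)$ is the advantage of $s$ over $\nu'$ when costs are priced at $\mu_t+y_j$. Let $X=\operatorname{avg}_j\pi_jg(\mu_t+y_j)\ge0$. Then
$$g(\nu')=(1-2\bar\pi)g(\nu_t)+X,\qquad\mathbb E\operatorname{avg}_jg(s_j)=(1-\bar\pi)g(\nu')+X,$$
$$\mathbb E\operatorname{avg}_j\langle y_j,\xi_j\rangle=\bar\pi g(\nu')-X-\operatorname{avg}_j\pi_jG_j.$$
Substituting,
$$\mathrm{(I)}=-4\bar\pi^2g(\nu_t)-(1-2\bar\pi)X-3\operatorname{avg}_j\pi_jG_j\le-3\operatorname{avg}_j\pi_jG_j.$$

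**The surplus pays for the noise.** By (1), $Z_j(s)\le G_j$ for every $s$. Since $Z_j$ has mean zero under $\nu'$, it follows that $G_j\ge\frac12\mathbb E_{s\sim\nu'}|Z_j(s)|$.

Fix $s$ and write $n=n(s)$. Using $\|n\|_2\le\sqrt m$ and $\operatorname{avg}_ju_j=0$,
$$\sqrt m\,\operatorname{avg}_j\|u_j\|_2|Z_j(s)|\ \ge\ -\operatorname{avg}_j\langle u_j,n\rangle Z_j(s)\ =\ \kappa_tn^\top\widetilde V^{-1/2}VA\,n\ \ge\ \kappa_tn^\top An.$$
The last step holds because $A$ vanishes on the eigenspaces of $V$ with eigenvalue at most $1$.

Put $Q=\mathbb E_{s\sim\nu'}[n(s)^\top An(s)]$. Since $\pi_j=2\sqrt m\,\varepsilon\|u_j\|_2$, we obtain $\operatorname{avg}_j\pi_jG_j\ge\kappa_t\varepsilon Q$. The average law of the $s_j$ is at most $2\nu'$ as a measure, so $\mathrm{(II)}\le3\kappa_t\varepsilon Q$. Therefore $\mathrm{(I)}+\mathrm{(II)}\le0$.

**The remainder.** The $\xi_j$ are independent, with $\|\xi_j\|_2\le\sqrt m$ and $\|\mathbb E\xi_j\|_2\le\pi_j\sqrt m$. Split second moments into squared mean and variance. By (7) and Cauchy–Schwarz,
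$$\mathbb E\|\bar\xi\|_2^2\le\frac{2m}N,\qquad\mathbb E\|W\|^2\le\frac{2m\operatorname{tr}V}N.$$
By (8) and $N^2\ge16T$,
$$\mathbb E\|\Delta\|^2\le8\varepsilon^2\mathbb E\|W\|^2+2\varepsilon^4m^2\le\frac{4H(V)+7}{N^2}\le\frac{H(V)+1}T.$$
Also $\|\hat c_t-c_t(\nu_t)\|_\infty\le\|\bar\xi\|_2+2\bar\pi$, whose second moment is at most $12m/N$. Hence
$$\mathrm{(III)}\le\frac{2\eta^2+24m/N}K+\frac3{2\varepsilon T}.$$
Summing over rounds,
$$\mathbb E\,\Xi_T\le2\eta\Lambda L+\frac{6m\sqrt T}K+\frac3{2\varepsilon}.\tag{9}$$

**From the potential to regret.** Run the simulation to time $T$. Copy $j$ has recorded cost $C_T+z_j/\varepsilon$. By the Assumption, the hard stop removes at most
$$\max_i(C_T^i-B_i)_++1+\|z_j\|_2/\varepsilon$$
of its reward. By pacing,
$$R_T^f(0)+\max_i(C_T^i-B_i)_+\le\max_{\mu\in P}R_T^f(\mu)+D.$$
By (8), $\operatorname{avg}_j\|z_j\|_2\le\sqrt{\operatorname{tr}V_T}\le H(V_T)+2\sqrt m$. Averaging over the chosen copy and applying (6),
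$$\operatorname{Reg}_T\le\mathbb E\,\Xi_T+\frac{\log F}\eta+KL+D+1+\frac{2\sqrt m}\varepsilon.$$
Finally, $1/\varepsilon\le6mT^{1/4}$ and $K\ge\frac12T^{1/4}L^{-3/4}$. Substituting these and (9) proves the theorem. ∎

## 6 Lower Bounds

Both lower bounds use only take-it-or-leave-it requests. Part (a) adapts the construction of [5], recalled in [6], and is included for completeness. Part (b) builds on the toy example.

**Theorem 10.** *Let $d=\lfloor\log_2F\rfloor$, $\alpha=1$, and $b_t^i=1/2$ for all $t,i$. For every budget-feasible learner, fractional or sampled, there are oblivious instances with the following properties.*

*(a) If $m\ge1$ and $T\ge4Dd$, the experts are $D$-pacing and $\operatorname{Reg}_T=\Omega(D\sqrt{\log F})$.*

*(b) If $m\ge2$ and $T\ge7000d^2$, the experts are $\frac12$-pacing and $\operatorname{Reg}_T=\Omega(T^{1/4}\sqrt{\log F})$.*

*Proof.* Duplicating a resource changes nothing, since prices act on identical resources through their sum. So take $m=1$ in (a) and $m=2$ in (b). Index the experts by $f\in\{\pm1\}^d$, repeating some if necessary. It suffices to bound the expected regret on a random instance.

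Each instance has a nonnegative martingale $\lambda_t\in\mathbb R^m$ of shadow prices, with $\lambda_t$ determined once request $t$ is revealed. Call $r-\langle\lambda_t,c\rangle$ the *gain* of an outcome $(r,c)$ in round $t$.

If the learner pays $c_t$ in round $t$, feasibility gives $\langle\lambda_T,\sum_t(b_t-c_t)\rangle\ge0$. Adding this to her reward and taking expectations,
$$\mathbb E[\text{learner's reward}]\le\mathbb E\sum_t\langle\lambda_t,b_t\rangle+\mathbb E[\text{learner's total gain}].\tag{10}$$
Any unused round contains a filler request with cost $b_t$ and gain zero, which all experts accept.

**Part (a).** Use $d$ phases, each with two halves of $h=\lfloor2D\rfloor$ rounds. Every request has cost $1$ and reward $\lambda_t$, so all gains are zero. The shadow price starts at $1/2$ and takes a fair step of $\pm1/(8\sqrt d)$ between the halves of each phase. It freezes once it is at least $1/4$ from its start. By Kolmogorov's maximal inequality, this has probability at most $1/4$.

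In phase $k$, expert $f$ accepts only the first half if $f_k=1$, and only the second half otherwise. It does so by posting $0$ or $1$, and it is $D$-pacing. The best expert earns $\sum_t\lambda_tb_t$ plus $h/2$ times the total movement of the shadow price. By (10), the expected regret is at least $3h\sqrt d/64$.

**Part (b): the requests.** Use $n=\lfloor T/3\rfloor$ blocks of three rounds, so that $\sqrt n\ge48d$. Put
$$\sigma=\frac1{32\sqrt n},\qquad p=\frac1{2+1/\sqrt n}\ge\frac13.$$
The shadow price starts at $(1/4,1/8)$. Each block begins with a *test request* of an independently drawn type. Its reward is $\langle\lambda,c\rangle$ plus the surplus below, where $\lambda$ is the shadow price before the block.

| Type | Probability | Cost $c$ | Surplus | Change in $\lambda$ | Gain if accepted |
|---|---|---|---|---|---|
| 1 | $p$ | $(1,1)$ | $0$ | $(-\sigma,0)$ | $\sigma$ |
| 2 | $p$ | $(1,1-8\sigma)$ | $\sigma/2$ | $(\sigma,0)$ | $-\sigma/2$ |
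| 3 | $p/\sqrt n$ | $(\frac12,1)$ | $-1/64$ | $0$ | $-1/64$ |

Two *repair requests* follow, with costs $(1,\frac12)$ and $(\frac12,1)$ and gain zero at the new shadow price.

Once a block ends with $|\lambda^1-\frac14|\ge\frac1{16}$, the price freezes and all later rounds are fillers. Call the blocks up to that point *active*. Since $\lambda^1\in[\frac18,\frac38]$ throughout, every request has positive reward that is at most each of its costs.

**The learner's gain.** Suppose she posts $\lambda+v$ in a test round. Accepting type 1 requires $v_1+v_2\le0$. Rejecting type 2 requires $v_1+v_2-8\sigma v_2\ge\sigma/2$. Together these imply $v_2\le-1/16$, and hence
$$\tfrac12v_1+v_2=\tfrac12(v_1+v_2)+\tfrac12v_2\le-\tfrac1{32}<-\tfrac1{64}.$$
So every price that accepts type 1 also accepts type 2 or type 3.

Accepting types 1, 2 and 3 contributes $p\sigma$, $-p\sigma/2$ and $-p\sigma/2$ to the expected gain, respectively. Her price is chosen independently of the type. Her expected gain per active block is therefore at most $p\sigma/2$.

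**The experts.** Two nonnegative prices attain this value without ties:

- The *safe* price $\lambda+(-\frac1{64},0)$ accepts exactly types 1 and 2.
- The *risky* price $\lambda+(\frac18-\frac\sigma4,-\frac18)$ accepts exactly types 1 and 3.

Assign block $k$ to a group $\ell\in[d]$ according to the number of earlier type-3 requests modulo $d$. Draw an independent fair sign $\zeta_k$. Expert $f$ posts the risky price if $f_\ell\zeta_k=1$, and the safe price otherwise.

In the repair rounds, each expert mixes the prices $(0,0)$ and $(1,1)$ to accept the following fractions.

| Accepted test request | none | type 1 | type 2 | type 3 |
|---|---|---|---|---|
| Repair fractions | $(1,1)$ | $(\frac13,\frac13)$ | $(\frac{1-16\sigma}3,\frac{1+32\sigma}3)$ | $(1,0)$ |

Every expert spends exactly $(\frac32,\frac32)$ per block. Each round changes its deviation from the baseline by at most $\frac12$, so it is $\frac12$-pacing. Since $\lambda_t$ is constant within a block, its reward equals $\sum_t\langle\lambda_t,b_t\rangle$ plus its total gain.

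**The best expert.** Let $Y_k$ be the risky gain minus the safe gain in block $k$, with $Y_k=0$ in inactive blocks. Expert $f$ gains the average of the two plus $\frac12f_\ell\zeta_kY_k$. That average has conditional mean $p\sigma/2$ in an active block. By (10), the expected regret is at least
$$\frac12\sum_{\ell=1}^d\mathbb E\Big|\sum_{k\text{ in group }\ell}\zeta_kY_k\Big|\ \ge\ \frac12\sum_{\ell=1}^d\mathbb E\sqrt{\frac13\sum_{k\text{ in group }\ell}Y_k^2}.\tag{11}$$
Here we conditioned on the types, which determine the groups and the $Y_k$. We then used Khintchine's inequality $\mathbb E|\sum_k\zeta_ka_k|\ge(\frac13\sum_ka_k^2)^{1/2}$.

By Kolmogorov's inequality, the price freezes with probability at most $256n\sigma^2=1/4$. Among $n$ independent types, the number equal to 3 is binomial with mean $p\sqrt n\ge16$. By Chebyshev's inequality, it falls below $\sqrt n/6$ with probability at most $1/4$.

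With probability at least $1/2$, therefore, each group contains at least $\sqrt n/(12d)$ active type-3 blocks. Each of these has $|Y_k|=1/64$. So (11) is at least $n^{1/4}\sqrt d/1536$. ∎

**First-price auctions.** Our upper bounds rely on (1), and they fail for bidding in first-price auctions. Let a win give reward $1/2$ and cost the learner's bid, with ties resolved in her favor. In odd rounds the competing bid is $1/2$ or $3/4$ with equal probability, and in even rounds it is $1$. Take $T$ even and $b_t=\lambda_t=1/2$.

No bid has expected gain above $1/8$ in an odd round, or above $0$ in an even round. Two experts bid $1/2$ and $3/4$ in odd rounds. In even rounds they bid $1$ with the probability that brings their spending in the pair to $1$, and bid $0$ otherwise. Both are $\frac12$-pacing and attain the maximum expected gain. Their gains differ by an independent fair $\pm1/8$ in each pair, so (10) gives regret $\Omega(\sqrt T)$.

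## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

[2] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[3] S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.

[4] S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[5] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

[7] M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

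[8] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[9] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti and C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! 2025.

[10] K. Talluri and G. van Ryzin. An analysis of bid-price controls for network revenue management. *Management Science*, 1998.

[11] Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

[12] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.

[13] V. Vovk. Aggregating strategies. *COLT*, 1990.
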